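\documentclass[onecolumn,pre]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\Tr{\mathrm{Tr}\,}
\newcommand\atanh{\mathrm{atanh}\,}
\newcommand\bs{\bar\sigma}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Orders of accuracy for Ising inference by linear response with regions of $k$ spins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how the cluster variation method with correlations determined by linear response improves with the size $k$ of its regions, for the inverse Ising problem with exact data on a fixed number of spins. In zero field, edges and triangles are known to give errors of order $\beta^5$ and $\beta^7$. We prove that this progression breaks. With all regions of size $k\ge4$ the error has order $\beta^{k+2}$, so that four-spin regions are worse than triangles. We then determine the best order attainable by any formula that corrects an entry of the inverse covariance matrix by a sum of functions of the $k$-spin marginals containing that pair. It is $2k+1$ at high temperature, and $2k$ at weak coupling with fixed magnetizations. The second optimum is reached by new formulas that use three-point correlations. Formulas of this type that use only pair correlations are limited to order $\lfloor 3k/2\rfloor+1$.
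\end{abstract}

\maketitle

\section{Introduction: Linear response and the size of regions}

The cluster variation method (CVM) builds the entropy of a spin system from the entropies of small regions~\cite{An,Pelizzola}. In combination with linear response (LR) it gives fast estimates of couplings from measured correlations~\cite{Kappen,RT,Nguyen}. Raymond and Ricci-Tersenghi~\cite{RRT} required the correlation parameters of the regions to agree with the LR estimates. We call their method the \emph{consistent CVM}. With all edges as regions it reproduces the Sessak--Monasson formula~\cite{SM}, whose error is $O(\beta^5)$. With all triangles the error in zero field falls to $O(\beta^7)$. The standard implementations of the same two approximations give $O(\beta^4)$ and $O(\beta^5)$, and naive mean field gives $O(\beta^3)$.

The exponents $3,5,7$ suggest that each spin added to the regions is worth two orders. We ask whether this is so, and what the best order is that regions of $k$ spins can deliver. We find the leading error of the consistent CVM for all larger $k$: the sequence continues $6,7,8,\dots$. We then bound the order of every formula of the Sessak--Monasson type, and construct formulas that attain the bounds.

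The consistent method has been extended to diagonal constraints and to general discrete models~\cite{Yasuda,RRT2,RRT3}, but we know of no calculation of its order beyond triangles. The closest construction to our optimal formulas is the cluster expansion of Cocco and Monasson~\cite{CM}. We show that its truncation at size $k$ is optimal at high temperature, and that at fixed magnetizations it can be beaten for every $k\ge3$. The diagrams of the small-correlation expansion are studied in~\cite{SM,CM,Jacquin,KvW,Kuhn}. Higher correlations have been used in iterative inference methods~\cite{Ohzeki,Jayakumar}, which lie outside the class considered here. Two of our tools are classical: the expansion at fixed magnetizations~\cite{Plefka,GY}, and the use of irreducible diagrams with dressed vertices~\cite{DM}. We prove what we need of both.

The model is a set $V$ of $N$ spins $\sigma_i=\pm1$ with distribution
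\begin{equation}
p(\sigma)\propto\exp\Big(\beta\sum_iH_i\sigma_i+\sum_{i<j}K_{ij}\sigma_i\sigma_j\Big)\;,\qquad K=\beta J\;.
\label{eq:model}
\end{equation}
The connected correlation on a subset $s$ is $C_s$. We abbreviate
\begin{equation}
m_i=C_i\;,\qquad \bs_i=\sigma_i-m_i\;,\qquad v_i=1-m_i^2\;,\qquad \gamma_i=-2m_i/v_i^2\;.
\end{equation}
The covariance matrix $\chi$ has diagonal entries $v_i$ and off-diagonal entries $C_{ij}$. The matrix $\Phi$ is defined by
\begin{equation}
K_{ij}=-[\chi^{-1}]_{ij}+\Phi_{ij}\;.
\label{eq:Phi}
\end{equation}
Every method below keeps the first term and approximates the second. Its \emph{error} is the error in $\Phi_{ij}$, for a given pair $i\ne j$.

Throughout, the data are exact and $N\ge k+1$ is fixed. Constants may depend on $N$. Two limits are considered, as in~\cite{RRT}. At \emph{weak coupling}, $K\to0$ with $m\in(-1,1)^N$ fixed. At \emph{high temperature}, $\beta\to0$ uniformly over bounded $J$ and $H$, so that both $K$ and $m$ are $O(\beta)$.

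\section{A general framework for corrections by regions}

For a quantity $f_R$ attached to the subsets of $V$, its cluster components are
\begin{equation}
\Delta f_U=\sum_{R\subseteq U}(-1)^{|U\setminus R|}f_R\;,\qquad f_V=\sum_{U\subseteq V}\Delta f_U\;.
\end{equation}
Let $b_R$ be the belief on $R$ with connected correlations $\{C_s:s\subseteq R\}$, and let $G_R=\Tr[b_R\log b_R]$, where $\Tr$ sums over spin configurations. When the interaction graph is unknown, all sets of $k$ spins are taken as regions. The CVM entropy is then $-G^{(k)}$, with
\begin{equation}
G^{(k)}=\sum_{|U|\le k}\Delta G_U\;.
\end{equation}
Let $Q$ be the Hessian of $G^{(k)}$ in the parameters $C_s$, $|s|\le k$, divided into blocks with $|s|=1$ and $|s|\ge2$. The consistent CVM sets every parameter to its measured value and uses
\begin{equation}
\Phi^{(k)}=Q^{(1)}-[Q^{(2+,1)}]^T[Q^{(2+)}]^{-1}Q^{(2+,1)}\;.
\label{eq:Schur}
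\end{equation}
This is the prescription of Appendix C of~\cite{RRT}; the cases $k=2,3$ are the Bethe and $P_3$ formulas of that paper. At $K=0$ the matrix $Q$ is diagonal with entries $\prod_{l\in s}v_l^{-1}$, so (\ref{eq:Schur}) is well defined for small $K$.

We call a formula \emph{$k$-local} if it replaces $\Phi_{ij}$ by
\begin{equation}
\sum_{R\ni i,j\,:\;|R|\le k}\psi_R(b_R)\;,
\label{eq:local}
\end{equation}
where $b_R$ is the measured marginal. The functions $\psi_R$ are arbitrary, and need not be continuous. The Sessak--Monasson formula is $2$-local, and the zero-field $P_3$ formula is $3$-local.

One $k$-local formula is already available. The \emph{pair model} of $R$ is the unique model of the form (\ref{eq:model}) on $R$ with the measured magnetizations and pair correlations. A superscript $R$ denotes a quantity computed in this model, and we set $\Phi^R_{ij}=0$ unless $i,j\in R$. Then
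\begin{equation}
\Phi^{\mathrm{pair},k}_{ij}=\sum_{|U|\le k}\Delta\Phi^U_{ij}
\label{eq:pair}
\end{equation}
is the expansion of~\cite{CM} about the mean-field entropy, truncated by cluster size rather than by a threshold.

Our new formulas use one further statistic. For distinct $a,b,c$, the \emph{excess correlation}
\begin{equation}
\epsilon_{abc}=C_{abc}-C_{abc}^{\{a,b,c\}}
\label{eq:eps}
\end{equation}
is the part of the three-point correlation that the pair model of these three spins does not explain. It is a function of $b_{\{a,b,c\}}$. We set $\epsilon_{abc}=0$ if two indices coincide.

\section{Comparison of methods}

The orders obtained in this section are collected in Table~\ref{tab}.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{llcccccc}
Limit & Method & $k=2$ & $3$ & $4$ & $5$ & $6$ & $k\ge4$\\ \hline
High temperature & Consistent CVM, $H=0$ & 5 & 7 & 6 & 7 & 8 & $k+2$\\
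 & Best $k$-local formula & 5 & 7 & 9 & 11 & 13 & $2k+1$\\ \hline
Weak coupling & Consistent CVM & 4 & 4 & 5 & 6 & 7 & $k+1$\\
 & Best $k$-local formula, pair data only & 4 & 5 & 7 & 8 & 10 & $\lfloor3k/2\rfloor+1$\\
 & Best $k$-local formula & 4 & 6 & 8 & 10 & 12 & $2k$\\
\end{tabular}
\end{ruledtabular}
\caption{\label{tab}Order of the error in $K_{ij}$. The weak-coupling orders are for generic magnetizations. The consistent CVM entries for $k=2,3$ are from~\cite{RRT}.}
\end{table}

\subsection{The consistent CVM}

Let $\Theta_q$ be the set of graphs on exactly $k+1$ of the spins that consist of $q$ paths from $i$ to $j$, with nonempty and disjoint interiors. For a graph $\Gamma$, write $K^\Gamma$ for the product of the couplings on its edges.

\begin{theorem}\label{th:cvm}
Let $k\ge3$. At weak coupling,
\begin{equation}
\Phi^{(k)}_{ij}-\Phi_{ij}=4(-1)^k\,m_im_j\sum_{\Gamma\in\Theta_2}K^\Gamma\prod_{l\in\Gamma\setminus\{i,j\}}v_l+O(K^{k+2})\;.
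\label{eq:weak}
\end{equation}
At high temperature, with or without fields,
\begin{equation}
\Phi^{(k)}_{ij}-\Phi_{ij}=4(-1)^{k+1}\beta^{k+2}\sum_{\Gamma\in\Theta_3}J^\Gamma+O(\beta^{k+3})\;.
\label{eq:high}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:cvm}. A graph in $\Theta_3$ needs five vertices, so the sum in (\ref{eq:high}) is empty for triangles and nonempty for every $k\ge4$. In particular,
\begin{equation}
\Phi^{(4)}_{ij}-\Phi_{ij}=-4\beta^6\sum_{a<b<c\,(\ne i,j)}J_{ia}J_{ib}J_{ic}J_{ja}J_{jb}J_{jc}+O(\beta^7)\;.
\label{eq:four}
\end{equation}
In zero field, regions of six spins are needed to improve on the order of triangles. We also show in Appendix~\ref{app:cvm} that the standard implementation has errors $O(K^{k+1})$ and $O(\beta^{k+2})$. For $k\ge4$, consistency therefore brings no gain in order in either limit.

The origin of (\ref{eq:four}) can be seen informally. A small $m_i$ induces a correlation $C_{abc}=\alpha m_i$, where $\alpha=-2K_{ia}K_{ib}K_{ic}$, and $m_j$ likewise induces $\alpha'm_j$. The true free energy contains $\frac12(C_{abc}-\alpha m_i-\alpha'm_j)^2$, which disappears when $C_{abc}$ is eliminated. Triangles do not couple $C_{abc}$ to $m_i$ or $m_j$, and reach the same result. Four-spin regions see each of the two couplings separately but miss the cross term $\alpha\alpha'm_im_j$, and an error $-\alpha\alpha'$ remains.

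For $k=3$, the order in (\ref{eq:weak}) agrees with Appendix G of~\cite{RRT}. The diagram does not: we find $i$ and $j$ at opposite corners of the square, whereas they are adjacent in the expression given there.

\subsection{Limits on local formulas}

\begin{theorem}\label{th:limit}
Let $k\ge2$.

(a) No $k$-local formula has error $o(\beta^{2k+1})$ at high temperature, even for $H=0$.

(b) If $m_im_j\ne0$, no $k$-local formula has error $o(K^{2k})$ at weak coupling.

(c) For generic $m$, no $k$-local formula that uses only magnetizations and pair correlations has error $o(K^{\lfloor3k/2\rfloor+1})$ at weak coupling.
\end{theorem}

The obstructions in (a) and (b) are a ring and a chain of $k+1$ spins. Summing out spins of these models gives a shorter ring or chain, so a marginal carries no trace of the spins that it omits. Details are in Appendix~\ref{app:limit}.

\subsection{Optimal formulas}

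All three bounds are attained.

\begin{theorem}\label{th:opt}
Let $k\ge2$.

(a) The formula (\ref{eq:pair}) has error $O(\beta^{2k+1})$ at high temperature, with or without fields, and $O(K^{\lfloor3k/2\rfloor+1})$ at weak coupling.

(b) There is a $k$-local formula with error $O(K^{2k})$ at weak coupling. It is a polynomial in the pair correlations and the excess correlations (\ref{eq:eps}), with coefficients depending on the magnetizations.
\end{theorem}

Part (a) is power counting for two-particle irreducible diagrams, and is derived in Appendix~\ref{app:pair}. Part (b) is proved in Appendix~\ref{app:opt}. It starts from the expansion
\begin{equation}
\epsilon_{abc}=\sum_{x\,(\ne a,b,c)}\gamma_xC_{xa}C_{xb}C_{xc}+O(C^4)\;,
\label{eq:star}
\end{equation}
which shows that a three-spin marginal already contains the sum over a fourth spin. A vertex of degree three can thus be included in a diagram without being included in a region. The proof shows that enough vertices can always be removed in this way, including those created by the corrections to (\ref{eq:star}).

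For triangles an explicit formula is
\begin{equation}
K_{ij}\approx-[\chi^{-1}]_{ij}+\Phi^{\mathrm{pair},3}_{ij}-\frac12\gamma_i\gamma_j\sum_{a\,(\ne i,j)}\gamma_aC_{ia}C_{ja}\,\epsilon_{ija}\;.
\label{eq:three}
\end{equation}
Its errors are $O(K^6)$ and $O(\beta^7)$ in arbitrary fields (Appendix~\ref{app:pair}), and both orders are optimal. In a field the $P_3$ approximation uses the same data, and has errors $O(K^4)$ and $O(\beta^6)$~\cite{RRT}.

\section{Discussion and Conclusion}

In the inverse problem, the gain in order from making the CVM consistent with linear response is confined to edges and triangles. Larger regions do contain the information needed for order $2k+1$, but the elimination (\ref{eq:Schur}) does not extract it.

The results also say which data a local formula needs. At high temperature, pair correlations give the best possible order. At fixed magnetizations, three-point correlations raise the order from about $3k/2$ to $2k$, and correlations of four or more spins cannot raise it further.

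These statements concern exact data and fixed $N$. They do not rank the methods at intermediate temperature or under sampling noise, and they do not constrain estimators outside the form (\ref{eq:local}), such as pseudo-likelihood. For $k\ge4$ our weak-coupling formulas are specified by a finite recursion. A closed form for them would be useful.

\appendix

\section{Expansion across a cut}
\label{app:cut}

In expansions, $C$ denotes the matrix of pair correlations, with $C_{aa}=0$. Near $K=0$, the quantities we expand are analytic in $(m,K)$, or equivalently in $(m,C)$, since $K_{ab}=C_{ab}/(v_av_b)+O(C^2)$. A monomial in $K$ or $C$ is identified with a multigraph.

Define
\begin{equation}
\Omega(m,K)=\min_p\Big\{\Tr[p\log p]-\sum_{a<b}K_{ab}\Tr[p\,\bs_a\bs_b]\Big\}\;,
\end{equation}
where $p$ ranges over distributions with magnetizations $m$. Write $\partial_a$ for $\partial/\partial m_a$ at fixed $K$. The Legendre identities are $\partial\Omega/\partial K_{ab}=-C_{ab}$ and $\partial_a\partial_b\Omega=\Phi_{ab}$. The three-point vertex is
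\begin{equation}
T_{abc}=-\partial_a\partial_b\partial_c\Omega\;.
\end{equation}
If $T_a$ is the matrix with entries $T_{abc}$, then $\partial_a\chi=\chi T_a\chi$. The tensor of third central moments is $\chi^{\otimes3}T$. At $K=0$, $T_{abc}$ equals $\gamma_a$ if $a=b=c$, and vanishes otherwise.

Split $V$ into two parts $A$ and $B$. In the following lemma $x,y,z\in A$ and $a,b,c,d\in B$. Let $X_{xa}=C_{xa}$ be the correlations across the cut, and put
\begin{equation}
\tau_{abc}=\sum_{x,y,z}T^A_{xyz}X_{xa}X_{yb}X_{zc}\;.
\end{equation}
We expand in $X$, keeping $m$ and the pair correlations within each part fixed.

\begin{lemma}\label{lem:cut}
(a) If $F$ is $\Phi_{ab}$ with $a\ne b$, or $T_{abc}$, or $\epsilon_{abc}$, then
\begin{equation}
F=F^B+L(\tau)+O(X^4)
\label{eq:form}
\end{equation}
for a linear form $L$.

(b) A component of $T$ with indices in both parts is $O(X^2)$, and
\begin{align}
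T_{xab}&=\sum_{y,z,c,d}T^A_{xyz}X_{yc}X_{zd}M_{abcd}+O(X^3)\;,\label{eq:Tsplit}\\
\Phi_{xa}&=-\frac12\sum_{y,z,b,c}T^A_{xyz}X_{yb}X_{zc}T^B_{abc}+O(X^3)\;.\label{eq:Phisplit}
\end{align}

(c) A component of $\epsilon$ with indices in both parts is $O(X)$, and
\begin{equation}
\epsilon_{xab}=\sum_cX_{xc}M'_{abc}+O(X^2)\;.
\label{eq:esplit}
\end{equation}
The coefficients $L,M,M'$ are analytic functions of the magnetizations and pair correlations in $B$, and do not depend on $A$.
\end{lemma}

\begin{proof}
Let $Y$ be the couplings across the cut and $u=\sum_{x,a}Y_{xa}\bs_x\bs_a$. Let $\langle\cdot\rangle_0$ be the average at $Y=0$ with the same $m$. By duality,
\[
\Omega=\Omega_A+\Omega_B-\min_\eta\log\langle e^{u+\eta\cdot\bs}\rangle_0\;.
\]
Since $\langle u\rangle_0=\langle u\bs_l\rangle_0=0$ for all $l$, the minimizer is $\eta=O(Y^2)$, and it changes the value by $O(Y^4)$. Hence
\begin{equation}
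\Omega=\Omega_A+\Omega_B-\frac12\,\mathrm{tr}(\chi_AY\chi_BY^T)-\frac16\sum_{a,b,c}\tilde\tau_{abc}\langle\bs_a\bs_b\bs_c\rangle_0+O(Y^4)\;,
\label{eq:Plefka}
\end{equation}
where $\chi_A,\chi_B$ are taken at $Y=0$ and $\tilde\tau_{abc}=\sum\langle\bs_x\bs_y\bs_z\rangle_0Y_{xa}Y_{yb}Y_{zc}$. Differentiation in $Y$ gives $X=\chi_AY\chi_B+O(Y^2)$. It follows that $\tilde\tau=(\chi_B^{-1})^{\otimes3}\tau+O(X^4)$. Differentiation in magnetizations from both parts, using $\partial_x\chi_A=\chi_AT^A_x\chi_A$ and its analogue in $B$, gives (b).

For (a), put $Z=Y^T\chi_AY$. Up to $O(Y^4)$, the quadratic term of (\ref{eq:Plefka}) is absorbed by changing the couplings in $B$ to $K'_{ab}=K_{ab}+Z_{ab}$, except for the term $-\frac12\sum_aZ_{aa}v_a$. This term has no mixed second derivatives and no third derivatives in the magnetizations of $B$. The same expansion holds with an arbitrary extra interaction inside $B$, and differentiating in its strength generates the moments of $B$. Therefore $\Phi_{ab}$, $T_{abc}$, $C_{ab}$ and $C_{abc}$ equal their values in the model $(m,K')$ on $B$, plus a linear form in $\tilde\tau$ determined by that model, plus $O(Y^4)$. Solving the relation for $C_{ab}$ for $K'$, and substituting in the others, gives (\ref{eq:form}). The term subtracted in (\ref{eq:eps}) depends only on $B$, so (\ref{eq:form}) also holds for $\epsilon$.

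For (c), both terms of (\ref{eq:eps}) vanish at $X=0$. To first order,
\[
C_{xab}=\langle u\bs_x\bs_a\bs_b\rangle_0=\sum_c(X\chi_B^{-1})_{xc}\langle\bs_c\bs_a\bs_b\rangle_0\;.
\]
The same calculation applies to the pair model of $\{x,a,b\}$.
\end{proof}

To obtain (\ref{eq:star}), take $B=\{a,b,c\}$, so that $\epsilon^B=0$. When the spins of $B$ are independent, the cubic term of (\ref{eq:Plefka}) shifts $C_{abc}$ by $v_av_bv_c\tilde\tau_{abc}$, and pair couplings do not shift it at first order. Thus $L(\tau)=\tau_{abc}$ at that point, which gives (\ref{eq:star}).

We also need the vertex of a three-spin model. By (b), each spin has degree at least two in every monomial of $T_{abc}$. By (\ref{eq:Plefka}), the triangle enters $\Omega$ as $-K_{ab}K_{bc}K_{ca}v_av_bv_c$. Hence, for distinct indices,
\begin{equation}
T^{\{a,b,c\}}_{abc}=\gamma_a\gamma_b\gamma_cC_{ab}C_{bc}C_{ca}+O(C^4)\;.
\label{eq:triangle}
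\end{equation}

\section{Derivation of Theorem~\ref{th:opt}(a) and of (\ref{eq:three})}
\label{app:pair}

Let $W(m,C)$ be the entropy of the model minus $\frac12\log\det\chi$, so that $\Phi_{ij}=-\partial W/\partial C_{ij}$. Integrating (\ref{eq:Phisplit}) gives
\begin{equation}
W=W^A+W^B+\frac16\sum_{a,b,c}\tau_{abc}T^B_{abc}+O(X^4)\;.
\label{eq:W}
\end{equation}
Every nonconstant monomial of $W$ is therefore a 3-edge-connected multigraph. If it has $n$ vertices, it has at least $\lceil3n/2\rceil$ edges.

Reversing spin $l$ changes the signs of $m_l$ and of all $C_{la}$, and preserves $W$. The coefficient of a monomial is thus odd in $m_l$ whenever $l$ has odd degree. At high temperature a vertex of degree three contributes $\beta^{3/2}\cdot\beta$, and any other vertex contributes at least two powers of $\beta$. A term of $W$ with $n$ vertices is therefore $O(\beta^{2n})$.

The function $\Phi^R_{ij}$ is obtained from $\Phi_{ij}$ by setting to zero all correlations not inside $R$. Hence $\Delta\Phi^U_{ij}$ comes from exactly those monomials of $W$ whose vertex set is $U$. Differentiation removes one edge, so
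\begin{equation}
\Delta\Phi^U_{ij}=O\big(K^{\lceil3|U|/2\rceil-1}\big)\;,\qquad \Delta\Phi^U_{ij}=O\big(\beta^{2|U|-1}\big)
\label{eq:clusters}
\end{equation}
in the two limits. Summing over $|U|\ge k+1$ proves Theorem~\ref{th:opt}(a).

The only 3-edge-connected multigraph with at least four vertices and at most six edges is the complete graph on four vertices. By (\ref{eq:W}) and (\ref{eq:triangle}), its coefficient in $W$ is the product of the four $\gamma$'s. Thus
\[
\Phi_{ij}-\Phi_{ij}^{\mathrm{pair},3}=-\gamma_i\gamma_j\sum_{a<b\,(\ne i,j)}\gamma_a\gamma_bC_{ia}C_{ja}C_{ib}C_{jb}C_{ab}+O(C^6)\;.
\]
By (\ref{eq:star}), this is the last term of (\ref{eq:three}) up to $O(C^6)$. That term is $O(\beta^8)$, so the high temperature order $7$ is preserved.

\section{Derivation of the errors of the consistent CVM: (\ref{eq:weak}), (\ref{eq:high})}
\label{app:cvm}

\subsection{Reduction to single clusters}

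Regard all connected correlations of the true model as functions of $(m,K)$. Let $\xi_i$ be the vector with components $\partial_iC_s$, and define
\begin{equation}
h_R=\sum_{s,s'}\xi_{i,s}\,\frac{\partial^2G_R}{\partial C_s\partial C_{s'}}\,\xi_{j,s'}\;.
\end{equation}
At the true correlations, $\partial G_V/\partial C_s$ equals $K_s$ for pairs and zero for larger sets. Differentiating $\Omega=G_V-\sum K_{ab}C_{ab}$ twice then gives $h_V=\Phi_{ij}$.

Split a set $U$ into two nonempty parts. For $R\subseteq U$, the function $G_R$ is the sum of its values on the two parts of $R$ and of their mutual information. Only the mutual informations survive in $\Delta G_U$. They are nonnegative and vanish when the parts are independent. This proves:

\medskip\noindent
(F) $\Delta G_U$ and its gradient vanish on the linear subspace where $C_s=0$ for all $s\subseteq U$ meeting both parts.
\medskip

In particular, a monomial in $K$ of $\partial\Delta G_U/\partial C_s$ must connect all of $U$, and has degree at least $|U|-1$.

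The single-spin components of $\xi_i$ form the $i$th unit vector. Completing the square in (\ref{eq:Schur}) gives
\[
\Phi^{(k)}_{ij}=\xi_i^TQ\xi_j-\rho_i^T[Q^{(2+)}]^{-1}\rho_j\;,\qquad
\rho_{i,s}=(Q\xi_i)_s=-\sum_{|U|>k}\partial_i\frac{\partial\Delta G_U}{\partial C_s}\quad(2\le|s|\le k)\;.
\]
The last equality holds because $\partial G_V/\partial C_s$ does not depend on $m$. Hence $\rho_i=O(K^k)$, and
\begin{equation}
\Phi^{(k)}_{ij}-\Phi_{ij}=-\sum_{|U|>k}\Delta h_U+O(K^{2k})\;.
\label{eq:first}
\end{equation}
For $k\ge3$ the remainder is $O(K^{k+3})$.

\subsection{The leading graphs}

Let $\Gamma$ be a monomial in $K$ of $\Delta h_U$. It is connected and contains $U\cup\{i,j\}$. Indeed, if the couplings do not connect $U$, then $\Delta h_U=0$ by (F). If they do not connect $i$ to $U$, then $\xi_i$ vanishes on the subsets of $U$, and likewise for $j$. Components that do not meet $U$ have no effect on $\Delta h_U$.

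Moreover, no vertex $l$ has degree one. Let $K_l$ denote the couplings at $l$. If $l\notin U$, the marginal on $U$ at fixed $m$ has no term linear in $K_l$, by the proof of Lemma~\ref{lem:cut}(a). If $l\in U$, apply (F) to $\{l\}$ and $U\setminus\{l\}$. The correlations and the vectors $\xi_i,\xi_j$ are all within $O(K_l)$ of the subspace, so $\Delta h_U=O(K_l^2)$.

It follows that a graph in (\ref{eq:first}) has at least $k+1$ edges. If it has exactly $k+1$, it is a cycle through $i$ and $j$ with vertex set $U$. We call this the case $q=2$.

At $m=0$, spin reversal forces $i$ and $j$ to have odd degrees. There are then at least $k+2$ edges. If there are exactly $k+2$, the vertex set is $U$, $|U|=k+1$, the vertices $i,j$ have degree three, and all others have degree two. The graph is either three paths from $i$ to $j$, or a dumbbell: two cycles joined by a path from $i$ to $j$. Parallel edges are allowed. We call this the case $q=3$, and in it we always take $m=0$.

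\subsection{Their coefficients}

Fix such a graph $\Gamma$, and set all other couplings to zero. Give each edge its own variable, adding the variables of parallel edges. We need the coefficient of the product of all these variables, so any term with a repeated edge can be dropped.

For $R\subseteq U$, call the components of $\Gamma\setminus R$ \emph{hidden}. Counting degrees, a hidden component has at most $2+n_3$ boundary edges, where $n_3$ is its number of vertices of degree three. Equality holds only if it is a tree.

Put $\phi_i=\sum_l[\chi^{-1}]_{il}\bs_l$, so that $\partial_ib_R=b_R\,\langle\phi_i|\sigma_R\rangle$. Write $\log b_R=\sum_S\theta_S\prod_{l\in S}\sigma_l$. Let $\mu_S$ be the moment on $S$, expressed as the sum over partitions of $S$ of products of the $C_s$. The chain rule gives
\begin{equation}
h_R=\big\langle\langle\phi_i|\sigma_R\rangle\langle\phi_j|\sigma_R\rangle\big\rangle
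+\sum_{S\subseteq R}\theta_S\sum_{s,s'}\xi_{i,s}\frac{\partial^2\mu_S}{\partial C_s\partial C_{s'}}\xi_{j,s'}\;.
\label{eq:hR}
\end{equation}

Summing out a hidden component adds to $\log b_R$ a function of its boundary spins. A function of two spins is pairwise, and so is an even function of three. Thus $b_R$ is the pair model of $R$, unless $q=3$ and $i,j$ lie in the same hidden component. For a pair model the second term of (\ref{eq:hR}) is $K^R_{ij}$ if $i,j\in R$, and zero otherwise. In the exceptional case it is also zero. There $\theta_S=0$ for $|S|>4$, while $\xi_i$ and $\xi_j$ vanish on subsets of $R$ of size one (as $i,j\notin R$) or two (by symmetry), and $s,s'$ must be disjoint.

In the first term, decompose $\langle\phi_i|\sigma_R\rangle$ into an affine function of $\sigma_R$ and a part $\nu_i$ orthogonal to all affine functions. Since $\langle\phi_i\bs_l\rangle=\delta_{il}$, the affine part is $\sum_{l\in R}[\chi_R^{-1}]_{il}\bs_l$ if $i\in R$, and zero otherwise. Here $\chi_R$ is the covariance matrix of $R$. Altogether,
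\begin{equation}
h_R=\Phi^R_{ij}+\langle\nu_i\nu_j\rangle\;,\qquad \nu_i=\sum_{l\in U\setminus R}[\chi^{-1}]_{il}\,n_l\;,
\label{eq:nu}
\end{equation}
where $n_l$ is the non-affine part of $\langle\sigma_l|\sigma_R\rangle$. By (\ref{eq:clusters}), $\Delta\Phi^U_{ij}$ is of too high an order to contribute.

The function $n_l$ vanishes if $l$ is connected, through its hidden component, to fewer than $q$ spins of $R$. For $q=3$ this uses the fact that an odd function of two spins is linear. Each monomial of $n_l$ therefore contains at least $q$ boundary edges of the component. There are at most $2q-2$ of these, so $\langle n_ln_{l'}\rangle$ can be dropped when $l$ and $l'$ lie in the same component.

If they lie in different components, each component with its boundary edges must be a tree with exactly $q$ leaves, all in $R$. Removing any edge of this tree makes $n_l$ vanish, so $n_l$ is divisible by all its edge variables. In the remaining factors we may set the variables of both trees to zero. Then $[\chi^{-1}]_{il}=\delta_{il}/v_i$, and only $l=i$, $l'=j$ survives.

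Let $D$ be the hidden component of $i$, and $a_1,\dots,a_q$ its boundary spins. To first order in each edge, every branch of the tree transmits to $i$ a field proportional to its boundary spin. The response of $\sigma_i$ to the product of these $q$ fields is its cumulant of order $q+1$. This cumulant is $v_ig_i$, where $g_i=-2m_i$ for $q=2$ and $g_i=-2$ for $q=3$. The coefficient of the tree in $n_i/v_i$ is therefore the non-affine part of
\begin{equation}
g_i\Big(\prod_{l\in D\setminus\{i\}}v_l\Big)\bs_{a_1}\cdots\bs_{a_q}\;.
\label{eq:spider}
\end{equation}
The same holds for $j$, with boundary spins $a'_1,\dots,a'_q$. These two functions are to be averaged in the model from which both trees have been removed.

For a dumbbell, let $a_1,a_2$ lie on the cycle through $i$. The non-affine part of $\sigma_{a_1}\sigma_{a_2}\sigma_{a_3}$ is $(\sigma_{a_1}\sigma_{a_2}-C_{a_1a_2})\sigma_{a_3}$. Its first factor has mean zero and is independent of everything else in the average. Dumbbells thus contribute nothing.

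Otherwise $\Gamma$ consists of $q$ paths from $i$ to $j$. What remains is $q$ independent chains, the $n$th joining $a_n$ to $a'_n$; a chain may be a single spin. The product in (\ref{eq:spider}) is then already orthogonal to affine functions. Each chain contributes the product of its couplings and of its $v_l$.

The coefficient of $\Gamma$ in $\langle\nu_i\nu_j\rangle$ is therefore $g_ig_j\prod_{l\in U\setminus\{i,j\}}v_l$ if $R$ avoids $i,j$ and meets every path, and zero otherwise. Such an $R$ exists only for $\Gamma\in\Theta_q$. The sum of $(-1)^{|S|}$ over the nonempty subsets $S$ of the interior of a path is $-1$. Hence the coefficient of $\Gamma\in\Theta_q$ in $-\Delta h_U$ is
\begin{equation}
(-1)^{k+q}g_ig_j\prod_{l\in U\setminus\{i,j\}}v_l\;.
\end{equation}
For $q=2$ this is (\ref{eq:weak}). At high temperature that term is $O(\beta^{k+3})$, because of the factor $m_im_j$. The terms of degree $k+2$ may be evaluated at $m=0$ with the same accuracy, and the case $q=3$ gives (\ref{eq:high}). This proves Theorem~\ref{th:cvm}.

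\subsection{The standard implementation}

The standard method replaces $\Omega$ by $\Omega^{(k)}$, the stationary value of $G^{(k)}-\sum K_{ab}C_{ab}$ over the $C_s$ with $|s|\ge2$, on the branch through $K=0$. It then solves $[\chi^{-1}]_{ij}=\partial_i\partial_j\Omega^{(k)}-K_{ij}$ for $K$. The gradient at the true correlations is $O(K^k)$, so
\[
\Omega^{(k)}=\Omega-\sum_{|U|>k}\Delta G_U+O(K^{2k})\;.
\]
By the arguments above, the graphs of $\partial_i\partial_j\Delta G_U$ are connected, contain $U\cup\{i,j\}$, and have no vertex of degree one. They have at least $k+1$ edges, and at least $k+2$ at $m=0$. The equations for $K$ have Jacobian minus the identity at $K=0$. The errors of the solution are therefore $O(K^{k+1})$ and $O(\beta^{k+2})$.

\section{Derivation of the limits on local formulas: Theorem~\ref{th:limit}}
\label{app:limit}

Fix a set $U$ of $k+1$ spins containing $i$ and $j$, and a model on $U$. For $\{i,j\}\subseteq S\subseteq U$, let $p_S$ be the pair model of $S$, extended to $V$ by independent spins with the given magnetizations. The exact value of $\Phi_{ij}$ for $p_S$ is $\Phi^S_{ij}$.

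Suppose that every $p_S$ agrees on $S$ with the marginal of the original model. Each region $R$ in (\ref{eq:local}) omits some $l\in U\setminus\{i,j\}$, and the marginal of $p_S$ on $R$ does not depend on whether $l\in S$. The alternating sum over $S$ of any $k$-local formula is then zero. The alternating sum of the exact values is $\Delta\Phi^U_{ij}$. Consequently, for one of the models $p_S$,
\begin{equation}
|\text{error}|\ge2^{1-k}\,|\Delta\Phi^U_{ij}|\;.
\label{eq:alt}
\end{equation}
If the formula uses only pair data, (\ref{eq:alt}) holds without the assumption on marginals. In the examples below, all couplings of all $p_S$ are $O(\kappa)$ for a parameter $\kappa\to0$.

\subsection{The ring}

Take a ring on $U$ in zero field, with couplings $\kappa=\beta$ and with $i,j$ adjacent. Put $t=\tanh\kappa$ and $\omega=t^{k+1}$. Summing out a spin multiplies the hyperbolic tangents of its two couplings. For $|S|\ge3$ the marginal is thus a ring with the same coupling between $i$ and $j$, and with the same product $\omega$.

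Let $l$ be the other neighbour of $i$ in this ring, and $t_1$ the hyperbolic tangent of their coupling. Given all other spins, $\sigma_i$ has mean and variance
\[
\frac{t(1-t_1^2)\sigma_j+t_1(1-t^2)\sigma_l}{1-t^2t_1^2}\;,\qquad
\frac{(1-t^2)(1-t_1^2)}{(1+tt_1\sigma_j\sigma_l)^2}\;.
\]
The product $s=\sigma_j\sigma_l$ has probability $(1+tt_1s)(1+t_2s)/[2(1+\omega)]$, where $tt_1t_2=\omega$. The average variance is therefore $(1-t^2)(1-t_1^2)(1-\omega)/[(1-t^2t_1^2)(1+\omega)]$. The conditional mean is linear, so $-[\chi_S^{-1}]_{ij}$ is the coefficient of $\sigma_j$ divided by this average. We obtain $\Phi^S_{ij}=f(t)$, where
\[
f(x)=\atanh x-\frac{1+\omega}{1-\omega}\,\frac{x}{1-x^2}\;.
\]
For $S=\{i,j\}$ we have $C_{ij}=(t+t^k)/(1+\omega)$, which gives $\Phi^S_{ij}=f(t)+f(t^k)$. Hence
\begin{equation}
\Delta\Phi^U_{ij}=(-1)^{k-1}f(t^k)=2(-1)^kt^{2k+1}+O(t^{3k})\;.
\label{eq:ring}
\end{equation}
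With (\ref{eq:alt}) this proves (a). For $k=2,3$, the negative of (\ref{eq:ring}) reproduces the ring terms of the $\beta^5$ and $\beta^7$ errors in~\cite{RRT}.

\subsection{The chain}

Take an open chain on $U$ with ends $i,j$, couplings $\kappa$ and magnetizations $m$. Its marginals are again chains. For $|S|\ge3$ the ends are not coupled, and the conditional mean of $\sigma_i$ is an affine function of its one neighbour. Thus $\Phi^S_{ij}=0$. For two spins, (\ref{eq:Phisplit}) gives $\Phi^{\{i,j\}}_{ij}=-\frac12\gamma_i\gamma_jC_{ij}^2+O(C_{ij}^3)$. Since $C_{ij}\sim\kappa^k\prod_{l\in U}v_l$,
\begin{equation}
\Delta\Phi^U_{ij}\sim2(-1)^km_im_j\,\kappa^{2k}\prod_{l\in U\setminus\{i,j\}}v_l^2\;.
\label{eq:chain}
\end{equation}
This proves (b).

\subsection{Pair data}

We show that for every $n\ge2$, $W$ contains a monomial with $n$ vertices and $\lceil3n/2\rceil$ edges whose coefficient is not identically zero. For $n=2$ it is $\frac16\gamma_i\gamma_jC_{ij}^3$. For $n=3$ it is $C_{ij}C_{il}^2C_{lj}^2$, the only 3-edge-connected monomial that can produce (\ref{eq:chain}) at $k=2$.

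Each such monomial has a vertex of degree three. Replace it by a triangle, attaching one of its three edges to each corner. By (\ref{eq:W}), the old coefficient is a nonzero multiple of a Taylor coefficient of some $T^B_{abc}$, where $B$ is the set of the other vertices. By (\ref{eq:W}) and (\ref{eq:triangle}), the new coefficient is that same Taylor coefficient times the three $\gamma$'s of the triangle. This step adds two vertices and three edges, and the claim follows by induction.

Take $n=k+1$, and name one edge $ij$. For generic $m$, the first bound in (\ref{eq:clusters}) is then attained along some ray $C=\kappa C^0$. With (\ref{eq:alt}) this proves (c).

\section{Construction of the weak-coupling formulas: Theorem~\ref{th:opt}(b)}
\label{app:opt}

The construction is by induction, and needs tensors with more than two indices. A \emph{tensor of rank $r$} is a family $F_{a_1\dots a_r}(m,C)$, given for every finite set $V$ and all indices in $V$, with repetitions allowed. It must be analytic near $C=0$ and unchanged by relabelling the spins. We call it \emph{regular} if, for every split of $V$ into $A$ and $B$:
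\begin{enumerate}
\item[(R1)] When no index lies in $A$, it has the form (\ref{eq:form}), with $L$ as in Lemma~\ref{lem:cut}.
\item[(R2)] When exactly one of the $r$ indices lies in $A$, it is $O(X^2)$.
\end{enumerate}
Regular tensors of a given rank form a vector space. By Lemma~\ref{lem:cut}, the matrix $\Phi$ with its diagonal set to zero is regular. Theorem~\ref{th:opt}(b) is thus the case $r=2$, $e=2k-1$ of the following statement.

\begin{lemma}\label{lem:main}
Let $F$ be regular of rank $r\ge2$, and let $e\ge0$. Then $F=P_e+O(C^{e+1})$, where $P_e$ is a finite sum of monomials in $C$ and $\epsilon$ with coefficients analytic in $m$. Each term involves at most $(e+r)/2$ spins, counting those indexed by $F$.
\end{lemma}

\subsection{Networks}

A \emph{diagram} is a multigraph without self-loops, with $r$ numbered legs attached to its vertices. For a set $S$ of vertices, $d(S)$ is the number of edges leaving $S$; legs are not counted in $d$ or in degrees. A vertex of degree three with no leg is \emph{cubic}. A diagram is \emph{admissible} if:
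\begin{enumerate}
\item[(D1)] Every nonempty set without legs has $d\ge4$, unless it is a single cubic vertex.
\item[(D2)] Every set carrying exactly one leg has $d\ge2$.
\end{enumerate}

A \emph{network} is an admissible diagram whose vertices are divided into sites and nodes, every cubic vertex being a node. At most one node is an $\epsilon$-node; it must be cubic, with three distinct neighbours. The other nodes are $T$-nodes, and each has exactly three ends, counting both edges and legs.

A network defines a tensor as follows. Each site carries one index in $V$, shared by all its ends. Each $T$-node carries an index on each end, and contributes the corresponding component of $T$. The $\epsilon$-node contributes the component of $\epsilon$ given by the indices at the far ends of its edges. Every other edge contributes the entry of $C$ given by its two indices. The product is multiplied by an analytic weight that depends on the magnetizations at the sites. Finally, all indices are summed, subject to the index at the $n$th leg being $a_n$.

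\begin{lemma}\label{lem:net}
The tensor of a network is regular.
\end{lemma}

\begin{proof}
Fix a split, and classify the terms of the sum by the side on which each index lies. Assign the $\epsilon$-node, together with its own three ends, to the side holding the majority of its indices. Call a $T$-node \emph{divided} if it has indices on both sides. Let $n$ be the number of divided nodes, and $c$ the number of edges whose ends lie on different sides. At most one of these edges is at the $\epsilon$-node. By Lemma~\ref{lem:cut}(b,c), the term is $O(X^{2n+c})$. Let $S$ be the set of undivided vertices on side $A$.

For (R2), either $n\ge1$, or $S$ carries exactly one leg and $c=d(S)\ge2$.

For (R1), all legs lie on side $B$, and we list the terms with $2n+c\le3$. If $n=0$, then $c=d(S)$, so $S$ is empty or a single cubic vertex. This vertex is a $T$-node, since by the majority rule the $\epsilon$-node cannot be alone on its side.

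Suppose $n=1$, with divided node $t$. If two indices of $t$ lie in $A$, consider $S\cup\{t\}$. Either it has no leg and $3\le d\le c+1$, or it has one leg and $2\le d=c$. In both cases $2n+c\ge4$. If one index of $t$ lies in $A$ and $S$ is nonempty, then $3\le d(S)\le c+1$, and again $2n+c\ge4$. Three kinds of term remain.

(i) All indices lie in $B$. Every factor has the form (\ref{eq:form}). The sum of these terms is the tensor of the network on $B$, plus a linear form in $\tau$, plus $O(X^4)$.

(ii) Only the indices $x,y,z$ of one cubic $T$-node lie in $A$. This node gives $T^A_{xyz}+O(X)$. At leading order its three edges give factors linear in $X_{x\cdot}$, $X_{y\cdot}$ and $X_{z\cdot}$, by (\ref{eq:esplit}) if the edge leads to the $\epsilon$-node. The sum over $x,y,z$ is a linear form in $\tau$, up to $O(X^4)$.

(iii) Only one index $x$ of one $T$-node lies in $A$. The edge at this index gives a factor linear in $X_{x\cdot}$, as in (ii). By (\ref{eq:Tsplit}), the sum over $x$ is again a linear form in $\tau$, up to $O(X^4)$.

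In each case the coefficients depend only on $B$.
\end{proof}

\begin{lemma}\label{lem:span}
Up to $O(C^{e+1})$, a regular tensor is a finite sum of networks with at most $e$ edges. In each of these, the nodes are exactly the cubic vertices, and there is an $\epsilon$-node whenever some cubic vertex has three distinct neighbours.
\end{lemma}

\begin{proof}
View each monomial of $F_{a_1\dots a_r}$ as a diagram, with its legs at $a_1,\dots,a_r$. By (R1) at $X=0$, its coefficient depends only on the magnetizations of its vertices, and not on $V$. Let $e'$ be the least degree of a monomial of $F$, over all $V$ and all indices. We may assume $e'\le e$.

We claim that the diagrams of degree $e'$ are admissible. Condition (D2) follows from (R2). For (D1), first apply (R1) with $A$ a single spin $x$ with $m_x\ne0$. Then $\tau=\gamma_xX_{x\cdot}^{\otimes3}$. Such cubes span the symmetric tensors, so on these tensors the coefficients of $L$ have degree at least $e'-3$ in $C$. For a general $A$ the form $L$ is the same, and $\tau=\sum_{x\in A}\gamma_xX_{x\cdot}^{\otimes3}+O(C^4)$. Therefore, if a monomial of degree $e'$ meets $A$ and has at most three edges across the cut, it meets $A$ in a single cubic vertex $x$. This proves (D1). It also shows that the coefficient is $\prod_{x\ \mathrm{cubic}}\gamma_x$ times a function $w$ of the other magnetizations.

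Among the isomorphism types of degree $e'$, choose one, $\Gamma$, with the most vertices. Make it a network as in the statement, with weight $w$ divided by the number of vertex permutations that preserve $\Gamma$ and its legs. By (\ref{eq:star}) and the value of $T$ at $K=0$, the lowest-order part of this network is a sum over maps from the vertices of $\Gamma$ to $V$. The injective maps give exactly the terms of type $\Gamma$ in $F$. The other maps give zero, or diagrams with fewer vertices.

Subtract this network from $F$. By Lemma~\ref{lem:net} the difference is regular. The type $\Gamma$ has been removed, and otherwise only types with fewer vertices or more edges have changed. There are finitely many types with at most $e$ edges, so the procedure terminates.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:main}}

We use induction on $e$, for all ranks at once. It suffices to treat a network $\mathcal N$ from Lemma~\ref{lem:span}.

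Suppose $\mathcal N$ has an $\epsilon$-node, so that $e\ge3$. Delete this node and turn its three edges into legs. The result $\mathcal N'$ is admissible. A set with no new leg has the same $d$ as before. A set whose only leg is a new one had $d\ge3$, and now has $d\ge2$. Hence $\mathcal N'$ is a network, and by Lemma~\ref{lem:net} it is regular of rank $r+3$. We have
\begin{equation}
\mathcal N_{a_1\dots a_r}=\sum_{a,b,c}\epsilon_{abc}\,\mathcal N'_{a_1\dots a_rabc}\;.
\end{equation}
Since $\epsilon=O(C^3)$, we need $\mathcal N'$ only through degree $e-3$. By induction, its terms then involve at most $[(e-3)+(r+3)]/2=(e+r)/2$ spins, including $a,b,c$. This settles the case.

Suppose $\mathcal N$ has no $\epsilon$-node. Then each $T$-node has two edges to a common neighbour. This neighbour is a site, since two cubic vertices joined twice would violate (D1). Choose such a double edge for each $T$-node. Let $n$ be the number of sites, $t_s$ the number of $T$-nodes attached in this way to site $s$, and $e_0$ the number of remaining edges.

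The set consisting of $s$ and its $t_s$ nodes has $d\le\deg s-t_s$. By (D1) and (D2), the number $\deg s-t_s$ is at least $4$ if $s$ has no leg, and at least $2$ if it has one. It is always nonnegative. Counting the ends of the remaining edges gives
\begin{equation}
2e_0=\sum_s(\deg s-2t_s)+\sum_st_s\ge4n-2r\;,\qquad\text{that is,}\qquad n\le\frac{e_0+r}{2}\;.
\label{eq:count}
\end{equation}
If there are no $T$-nodes, the network already has the required form. This includes the base case $e=0$.

Otherwise $e_0\ge1$. Each $T$-node, with its double edge, is a component of
\begin{equation}
\Lambda_{ab}=\sum_{x,y}C_{ax}C_{ay}T_{xyb}\;,
\end{equation}
where $a$ is the index of its site. The tensor $\Lambda$ is itself a network, with one leg on its site and one on its node. It is therefore regular of rank two. By induction it has approximations $P_f$ for $0\le f<e$. Put $\Lambda_f=P_f-P_{f-1}$, with $P_{-1}=0$. Then
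\[
\Lambda=\sum_{f<e}\Lambda_f+O(C^e)\;,\qquad \Lambda_f=O(C^f)\;.
\]
Each term of $\Lambda_f$ involves at most $f/2$ spins other than $a$, counting $b$ if $b\ne a$.

Substitute this sum at each $T$-node $t$. Since $e_0\ge1$, the remainders are $O(C^{e+1})$. So are all products with $e_0+\sum_tf_t>e$. By (\ref{eq:count}), each term of a remaining product involves at most
\[
n+\frac12\sum_tf_t\le\frac{e_0+r+\sum_tf_t}{2}\le\frac{e+r}{2}
\]
spins. This proves Lemma~\ref{lem:main}, and with it Theorem~\ref{th:opt}(b).

\end{document}
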